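\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TC}{\operatorname{TC}}

\begin{document}

\title[Optimal capacity for sparse patterns]{On the optimal storage capacity of
higher-order associative memories for sparse patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\"owe and Vermet showed that Amari and Willshaw networks with $N$ neurons and
interactions of fixed order $n$ can store on the order of $N^n/(\log N)^n$ sparse
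patterns, and super-polynomially many if $n=\kappa\log N$. We determine how far
these results can be improved by any choice of the weights.

Let the patterns have independent Bernoulli$(\log N/N)$ entries, and let
$3\le n\le\kappa\log N$ with $\kappa<1$ fixed. Over all threshold networks of
order $n$ without self-couplings, the optimal capacity in the sense of
fixed-pattern stability is
\[
(1+o(1))\,\frac{N^n}{2\,(n-1)!\,(\log N)^2}.
\]
A centered and normalized Hebb rule attains this value. Our main result is the
matching upper bound, which allows arbitrary real weights depending on the patterns
in any way. For fixed $n\ge3$ the known scale therefore improves by exactly the
factor $(\log N)^{n-2}$. For $n=\kappa\log N$ the loading parameter of L\"owe and
Vermet, which they take sufficiently small, has the critical value $e/\kappa$.
\end{abstract}

\maketitle

\section{Introduction}

The Hopfield model \cite{Hop82} stores random patterns as fixed points of a
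threshold dynamics with pairwise interactions. Two modifications are known to
increase the number of patterns it can hold. One is to store sparse patterns, as in
the models of Willshaw \cite{WBL69} and Amari \cite{Ama89}. With about $\log N$ of
the $N$ neurons active, these have capacities of order $N^2/(\log N)^2$; see
\cite{GHLV16}. The other is to let more than two neurons interact
\cite{New88,KH16,DHLUV17}.

L\"owe and Vermet \cite{LV26} use both modifications at once. They prove that Amari
and Willshaw models of fixed order $n$ keep a given pattern stable with high
probability at the load $M=\alpha N^n/(\log N)^n$, if $\alpha$ is small. For
$n=\kappa\log N$, $0<\kappa<1$, they obtain the same at the super-polynomial load
$M=\alpha^{n-1}(N/\log N)^n$, again for small $\alpha$. These are lower bounds for
two particular learning rules. They leave open what a network of order $n$ can do
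with the best possible weights.

Optimal weights have mostly been studied for linear neurons. Gardner's replica
calculation \cite{Gar88} predicts $1/(2p\log(1/p))$ patterns per incoming weight
when the activity $p$ is small, and the centered Hebb rule, or covariance rule,
approaches this value \cite{TF88}; see also \cite{DW91}. Baldi and Vershynin
\cite{BV21} proved a sharp threshold of this form for Gaussian inputs with
independent sparse labels. Barnfield, Kim, Nichani, Lee and Lu \cite{BKNLL26} proved
a related one for linear key--value memories with Gaussian embeddings. Centered
Hebb rules of higher order were analyzed at fixed bias, under a replica symmetric
ansatz, in \cite{AAC26}. The upper bounds in \cite{BV21,BKNLL26} do not apply to the
setting of \cite{LV26}. There the inputs of a neuron are strongly dependent
monomials, almost all of which vanish, so a local field with general weights need
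not be close to Gaussian. Counting threshold functions as in \cite{Cov65} does not
locate the threshold either: at the critical load, a neuron has $2\log N$ times
more weights than there are patterns in which it is active.

In this paper we find the optimal capacity for the Bernoulli patterns of
\cite{LV26}, including the constant, for all orders $3\le n\le\kappa\log N$ with
$\kappa<1$ fixed. Among networks without self-couplings it is asymptotic to
$N^n/(2(n-1)!(\log N)^2)$. This is Gardner's expression with $\binom{N-1}{n-1}$
weights per neuron. The lower bound is a signal-to-noise estimate for a variant of
the covariance rule. The main work is the upper bound, which needs no assumption on
the symmetry, size or precision of the weights.

The idea of the upper bound is to regard the optimal weights of a neuron as random
variables. After a small part of them has been revealed, those that contribute to
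the field of a fresh pattern are almost independent. This is a version of the pinning
lemma of Montanari \cite{Mon08} and Raghavendra and Tan \cite{RT12}, which we need
for events of probability close to $1/N$. It follows that a stored pattern must
exceed the mean of a suitably truncated field by about $\sqrt{2\log N}$ standard
deviations. We then bound the number of such patterns by observing the weights
through a noisy channel and applying an information inequality of the kind used in
\cite{XR17}.

As in \cite{LV26}, we study fixed points only, and we allow a vanishing fraction of
the patterns to be unstable. We do not treat the pairwise case $n=2$, basins of
attraction, or the Gripon--Berrou architecture.

Section~2 introduces the networks, Section~3 contains the results, and Section~4
their proofs.

\section{The models}

The patterns $\xi^1,\dots,\xi^M\in\{0,1\}^N$ have independent coordinates with
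\[
\PP(\xi^\mu_i=1)=p:=\frac{\log N}{N}.
\]
We identify a configuration with the set of its active neurons. Throughout,
$\kappa\in(0,1)$ is fixed and the order $n=n(N)$ satisfies
\begin{equation}\label{eq:range}
3\le n\le\kappa\log N .
\end{equation}
We abbreviate
\[
L:=\log N,\qquad r:=n-1,\qquad k_-:=\lceil L-L^{2/3}\rceil,\qquad
k_+:=\lfloor L+L^{2/3}\rfloor .
\]
A set is called \emph{typical} if its size lies in $[k_-,k_+]$. By Chebyshev's
inequality, a pattern is typical with probability tending to one. The letter $A$
always denotes a set with exactly $r$ elements.

\subsection{General networks of order $n$}

A \emph{network of order $n$} is a map $T=(T_i)_{i=1}^N$ of the form
\begin{equation}\label{eq:network}
T_i(\sigma)=\Theta\bigl(f_i(\sigma\setminus\{i\})\bigr),\qquad
f_i(y)=\sum_{B\subset y,\ |B|\le r}J_{i,B},
\end{equation}
with $\Theta(x)=\mathbf 1_{\{x>0\}}$ and arbitrary real numbers $J_{i,B}$. In other
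words, the local field of neuron $i$ is any polynomial of degree at most $n-1$ in
the other neurons. A \emph{learning rule} assigns a network to each tuple
$(\xi^1,\dots,\xi^M)$. The Amari and Willshaw models of \cite{LV26} are examples.

\subsection{The centered Amari model}

Let $b(\xi):=\binom{|\xi|-1}{r}^{-1/2}$ if $\xi$ is typical, and $b(\xi):=0$
otherwise. For a set $E$ of $n$ neurons put
\begin{equation}\label{eq:weights}
W_E:=\sum_{\mu=1}^M b(\xi^\mu)\mathbf 1_{\{E\subset\xi^\mu\}}
-(M-1)\,\EE\bigl[b(\xi^1)\mathbf 1_{\{E\subset\xi^1\}}\bigr].
\end{equation}
For a parameter $\gamma\in(0,1)$, the local fields are
\begin{equation}\label{eq:centered}
f_i(y):=\sum_{A\subset y}W_{A\cup\{i\}}-h(|y|),\qquad
h(k):=\gamma\binom{k_-}{r}^{1/2}\prod_{0\le j<r/2}\frac{k-2j}{k_--2j}.
\end{equation}
Since $h$ is a polynomial of degree $\lceil r/2\rceil$, this is a network of order
$n$. For fixed $n$, both $b$ and $h$ are asymptotically constant on typical sets,
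and the essential change from Amari's model is the centering. For growing $n$, they
compensate for the fluctuations in the number of active neurons.

\section{Storage capacities}

We call a sequence $M=M(N)$ \emph{achievable} if there are learning rules with
\[
\frac1M\sum_{\mu=1}^M\PP\bigl(T(\xi^\mu)=\xi^\mu\bigr)\longrightarrow1 .
\]
For rules that treat all patterns alike, this is the fixed-pattern stability of
\cite{LV26}. The average only rules out giving preference to one pattern. Our
reference scale and the \emph{optimal fixed-pattern capacity} are
\[
a_N:=\frac{N^n}{(n-1)!\,(\log N)^2},\qquad
\alpha_{\mathrm c}^{\mathrm{opt}}:=
\sup\{\alpha>0:\lfloor\alpha a_N\rfloor\text{ is achievable}\}.
\]
We begin with the lower bound.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}. Let $0<\alpha<\frac12$, $\sqrt{2\alpha}<\gamma<1$ and
$M\le\alpha a_N$. Then the centered Amari model \eqref{eq:weights},
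\eqref{eq:centered} satisfies
\[
\PP\bigl(T(\xi^\mu)=\xi^\mu\bigr)\longrightarrow1\qquad\text{as }N\to\infty
\]
for each fixed $\mu$.
\end{theorem}

Our main theorem says that no other choice of weights does better.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:range}. Let $\alpha>\frac12$ and $M\ge\alpha a_N$. Then
\[
\limsup_{N\to\infty}\ \frac1M\,
\EE\Bigl[\max_T\#\{\mu\le M:T(\xi^\mu)=\xi^\mu\}\Bigr]<1,
\]
where the maximum runs over all networks \eqref{eq:network} of order $n$.
\end{theorem}

Together, the two theorems identify the capacity.

\begin{corollary}\label{cor:fixed}
Under \eqref{eq:range}, $\alpha_{\mathrm c}^{\mathrm{opt}}=\frac12$. In particular,
for fixed $n\ge3$ the optimal capacity has order $N^n/(\log N)^2$, which exceeds the
scale of \cite[Theorem~3.1]{LV26} by the factor $(\log N)^{n-2}$.
\end{corollary}

For logarithmically growing order we also express the result in the parametrization
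of \cite[Theorem~3.4]{LV26}, whose proof requires $\alpha<e^{-2/\kappa}$.

\begin{corollary}\label{cor:growing}
Let $n=\kappa\log N\in\mathbb N$ with $\kappa\in(0,1)$ fixed, and let $\alpha>0$.
The load
\[
M=\Bigl\lfloor\alpha^{n-1}
\exp\bigl(\kappa(\log^2N-\log N\log\log N)\bigr)\Bigr\rfloor
\]
is achievable if and only if $\alpha<e/\kappa$.
\end{corollary}

\begin{rem}
Theorem~\ref{thm:upper} depends on two features of the setting of \cite{LV26}. If
self-couplings were allowed, the identity map would stabilize everything. If all
patterns had the same size $k$, the fields $f_i(y)=k-\frac12-|y|$ would stabilize
all of them.

Moreover, the conclusion cannot in general be strengthened to convergence to zero.
For $n=\kappa\log N$, interpolation gives a polynomial in $|y|$ of degree at most
$r$ that equals $(-1)^{|y|+1}$ for $k_--1\le|y|\le k_+$. Used as the field of every
neuron, it stabilizes all typical patterns of even size, at any load.
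\end{rem}

\section{Proofs}

Put $D:=\binom{N-1}{r}$ and $K:=\binom{k_+}{r}$. A field $f_i$ has at most $2D$
coefficients, and a typical set has at most $K$ subsets of size $r$. We take $N$
large throughout, so that
\begin{equation}\label{eq:sizes}
a_N\sim\frac{ND}{L^2},\qquad \frac{L^2}{3}\le K\le2^{k_+}\le N^{0.7}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By symmetry take $\mu=1$, and condition on a typical $\xi^1$. As a function of a
real variable $k\in[k_--1,k_+]$, the logarithm of $h(k)^2/\binom kr$ has derivative
$\sum_{j=0}^{r-1}(-1)^j/(k-j)$. This has modulus at most $1/(k-r+1)=O(1/L)$. Hence
$h(k)=(\gamma+o(1))\binom kr^{1/2}$ uniformly on that interval.

Fix a neuron $i$, and put $y:=\xi^1\setminus\{i\}$ and $k:=|y|$. For $\mu\ge2$
define
\[
X_\mu:=|\xi^\mu\cap y|,\qquad
Y_\mu:=\xi_i^\mu\,b(\xi^\mu)\binom{X_\mu}{r}\binom kr^{-1/2}.
\]
The $Y_\mu$ are i.i.d., and
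\begin{equation}\label{eq:field}
\binom kr^{-1/2}f_i(y)=\xi^1_i+\sum_{\mu=2}^M(Y_\mu-\EE Y_\mu)-\gamma+o(1).
\end{equation}
Given that $\xi^\mu$ contains $i$ and has a typical size $k'+1$, the event
$X_\mu=r+j$ has probability at most
\[
\binom{k}{r+j}\binom{k'}{r+j}\Big/\binom{N-1}{r+j}
\le\frac1D\binom kr\binom{k'}r\Bigl(\frac{L^2}{N}\Bigr)^j .
\]
As $\binom{r+j}{r}\le n^j\le L^j$, we obtain
\[
\EE\bigl[Y_\mu^2\mathbf 1_{\{X_\mu=r+j\}}\bigr]\le\frac pD\Bigl(\frac{L^4}{N}\Bigr)^j .
\]
On the same event, $Y_\mu\le\min\{1,\,n^j/\binom{k_--1}{r}\}$. The second
expression is $O(L^{-2})$ for $j=0$. It tends to zero for each fixed $j$, because
$\binom{k_--1}{r}\ge((k_--1)/r)^r$ and $2\le r\le\kappa L$. Thus, for $0<t=O(L)$, we
have $tY_\mu=o(1)$ if $j=0$, and $tY_\mu\le jL/2$ for all $j\ge1$. Summing over $j$
and using $e^x\le1+x+\frac12x^2e^{|x|}$ gives
\[
\log\EE e^{\pm t(Y_\mu-\EE Y_\mu)}
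\le\frac{t^2}{2}\EE\bigl[Y_\mu^2e^{tY_\mu}\bigr]\le(1+o(1))\frac{t^2p}{2D}.
\]
Now $Mp/D\le(1+o(1))\alpha/L$. For fixed $u>0$, the choice $t=uL/\alpha$ yields
\[
\PP\Bigl(\Bigl|\sum_{\mu=2}^M(Y_\mu-\EE Y_\mu)\Bigr|\ge u\Bigr)
\le N^{-u^2/(2\alpha)+o(1)}.
\]
By \eqref{eq:field}, the probability that some neuron changes its state is at most
\[
N^{1-\gamma^2/(2\alpha)+o(1)}+k_+N^{-(1-\gamma)^2/(2\alpha)+o(1)}\longrightarrow0 .
\qedhere
\]
\end{proof}

We now prepare the proof of Theorem~\ref{thm:upper}. Entropy $H$, mutual
information $I$ and relative entropy $\KL$ are taken with natural logarithms. We
use the following standard facts.
\begin{itemize}
\item[(a)] A family of $m$ affine forms on $\mathbb R^\ell$ produces at most
$\sum_{j\le\ell}2^j\binom mj\le(2m+1)^\ell$ sign vectors in $\{-,0,+\}^m$.
\item[(b)] For probability measures $\nu,Q$ and an event $E$, the Hellinger bound
$(\sqrt{\nu(E)}-\sqrt{Q(E)})^2\le\KL(\nu\|Q)$ gives
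\[
\tfrac12Q(E)-\KL(\nu\|Q)\le\nu(E)\le2Q(E)+2\KL(\nu\|Q).
\]
\item[(c)] Harris' inequality \cite{Har60}: two increasing events of independent
real random variables are nonnegatively correlated.
\item[(d)] Kolmogorov's lower bound \cite[Lemma~8.1]{LT91}: let $S$ be a sum of
independent centered variables bounded by $\Delta$, with variance $\Sigma^2>0$. If
$x\to\infty$ and $x\Delta/\Sigma\to0$, then
$\PP(S\ge x\Sigma)\ge e^{-(1+o(1))x^2/2}$, uniformly in the laws of the summands.
\item[(e)] McDiarmid's inequality \cite{McD89}: if changing one of $M$ independent
arguments changes $\Phi$ by at most $C/M$, then
$\PP(|\Phi-\EE\Phi|>u)\le2e^{-2u^2M/C^2}$.
\end{itemize}

The theorem will be reduced to a statement about one neuron. Let $V$ be a set of
$N-1$ elements and $\Omega$ the family of its typical subsets, so that
$\log|\Omega|=O(L^2)$. Let $P$ be the law of a random subset of $V$ that contains
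each element independently with probability $p$. Fix $0<\delta<1/100$. For
$G\subset\Omega$ and subsets $x_1,\dots,x_s$ of $V$, define
\[
\cN_G(x_1,\dots,x_s):=\max_f\#\{j\le s:x_j\in G,\ f(x_j)>0\},
\]
where $f$ ranges over all polynomials of degree at most $r$ with
\begin{equation}\label{eq:small}
P(y\in G,\ f(y)>0)\le N^{-1+\delta}.
\end{equation}

\begin{proposition}\label{prop:neuron}
Assume \eqref{eq:range}. Let $\alpha>0$ be fixed, $s=\lceil\alpha D/L\rceil$, and
let $X=(x_1,\dots,x_s)$ be i.i.d.\ with law $P$. Suppose that for some deterministic
sets $G=G_N\subset\Omega$ we have $\EE\cN_G(X)/s\to1$ along a subsequence. Then
$2\alpha(1-9\delta)\le1$.
\end{proposition}

We first deduce the theorem. Stability constrains the inactive neurons only on the
stable patterns, and the role of $G$ is to transfer this constraint to most other
configurations.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
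Suppose that the expected fraction of stable patterns tends to one along a
subsequence. Choose $\alpha'\in(\frac12,\alpha)$ and then $\delta$ with
$2\alpha'(1-9\delta)>1$. For each realization of the patterns fix an optimal
network. Let $\sigma$ be an independent pattern.

For a set $O$ of neurons, let $G$ consist of the typical configurations $y$ with
$f_i(y)\le0$ for all $i\in O\setminus y$. Every stable typical pattern belongs to
$G$. Let $\ell(y)$ be the number of $i\notin y$ with $f_i(y)>0$. If $O$ contains
each neuron independently with probability $N^{-\delta/2}$, then for each $y$ the
mean of $\mathbf 1_G(y)\ell(y)$ is at most
\[
\ell(y)(1-N^{-\delta/2})^{\ell(y)}\le N^{\delta/2}/e .
\]
By Markov's inequality we can therefore choose $O$ such that
\[
|O|\le2N^{1-\delta/2}\qquad\text{and}\qquad
\EE_\sigma[\mathbf 1_G(\sigma)\ell(\sigma)]\le N^{\delta/2}.
\]
Let $G_i:=\{y\in G:i\notin y\}$. Let $U$ be the set of those $i$ for which $f_i$
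violates \eqref{eq:small}, with $V=\{1,\dots,N\}\setminus\{i\}$ and $G_i$ in place
of $G$. The second bound gives $|U|\le2N^{1-\delta/2}$.

The set $G$ is determined by $O$ and the signs of the fields $f_i$, $i\in O$. By
(a), the pair $(G,U)$ thus belongs to a deterministic family whose cardinality has
logarithm $O(N+N^{1-\delta/2}DL^2)=o(M)$. For each fixed pair in this family,
consider
\begin{align*}
\Phi_1&:=\frac1M\#\{\mu:\xi^\mu\in G\},\\
\Phi_2&:=\frac1{ML}\#\bigl\{(\mu,i):\xi^\mu\text{ is typical},\ i\in\xi^\mu,
\text{ and }(i\in U\text{ or }\xi^\mu\setminus\{i\}\notin G)\bigr\},\\
\Phi_3&:=\frac1{ML}\sum_{i=1}^N
\cN_{G_i}\bigl((\xi^\mu\setminus\{i\})_{\mu:\,i\in\xi^\mu}\bigr).
\end{align*}
Only patterns of size at most $k_++1$ contribute, so changing one pattern changes
each of these by $O(1/M)$. By (e) and a union bound, with probability tending to one
they are within $o(1)$ of their means for all pairs simultaneously. With probability
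tending to one, also, all but $o(M)$ patterns are typical and stable.

For each $N$ take one realization with both properties, and regard its pair $(G,U)$
as deterministic from now on. In this realization $\Phi_1=1-o(1)$, so
$\PP(\sigma\in G)\to1$. Hence
\[
\EE\Phi_2\le\frac{|U|}{N}+\frac{\PP(\sigma\notin G)}{1-p}\longrightarrow0,
\]
and $\Phi_2=o(1)$ in the realization. There are $(1-o(1))ML$ pairs $(\mu,i)$ with
$\xi^\mu$ typical and stable and $i\in\xi^\mu$. Each satisfies
$f_i(\xi^\mu\setminus\{i\})>0$, and all but $o(ML)$ also satisfy $i\notin U$ and
$\xi^\mu\setminus\{i\}\in G_i$. Thus $\Phi_3\ge1-o(1)$, and consequently
$\EE\Phi_3\ge1-o(1)$. Choose $i$ whose term in the sum defining $\Phi_3$ has mean at
least $(1-o(1))Mp$.

Let $\beta(s):=\EE\cN_{G_i}(x_1,\dots,x_s)/s$ for i.i.d.\ $x_j$ with law $P$.
Deleting a random $x_j$ shows that $\beta$ is nonincreasing. The number $S$ of
patterns containing $i$ is binomial with mean $Mp\ge(1-o(1))\alpha D/L$. Given $S$,
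these patterns, with $i$ removed, are i.i.d.\ with law $P$. For
$s=\lceil\alpha'D/L\rceil$ we get
\[
(1-o(1))Mp\le\EE[S\beta(S)]\le Mp\,\beta(s)+s\,\PP(S<s).
\]
As $\PP(S<s)\to0$, it follows that $\beta(s)\to1$. This contradicts
Proposition~\ref{prop:neuron}.
\end{proof}

It remains to prove the proposition. We compare two ways of choosing a test
configuration $y$. Under $\PP_0$ it has law $P$ and is independent of everything
else. Under $\PP_1$ it equals $x_j$ for an independent uniform index $j\le s$. The
first lemma is the usual information bound on generalization; compare \cite{XR17}.

\begin{lemma}\label{lem:transfer}
Let $\mathcal J$ be constructed from $X$ and auxiliary randomness, and let
$\iota:=I(X;\mathcal J)/s$. Every event $E$ determined by $(\mathcal J,y)$ satisfies
\[
|\PP_1(E)-\PP_0(E)|\le\sqrt\iota,\qquad
\PP_1(E)\log\frac1{\PP_0(E)}\le\iota+\log2 .
\]
\end{lemma}

\begin{proof}
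The law of $(\mathcal J,y)$ under $\PP_0$ is the product of its marginals under
$\PP_1$. By convexity, the relative entropy of the law under $\PP_1$ with respect to
this product is at most $\frac1s\sum_jI(x_j;\mathcal J)$. This is at most $\iota$,
since the $x_j$ are independent. The claims follow from Pinsker's inequality and
from data processing applied to $\mathbf 1_E$.
\end{proof}

Passing to a further subsequence, we assume that $r/L\to\kappa_0\in[0,1)$. The next
lemma will show that the few dominant weights in a local field come from a small set
that does not depend on the input. It is in the spirit of the compression of decision
lists in \cite{LWZ20}, and uses the multiple exposure argument of \cite{BT87}.

\begin{lemma}\label{lem:leading}
There is $c>0$, depending only on $\kappa_0$, such that the following holds with
$m:=\lceil LK^{2c}\rceil$. We have $m\le\binom{k_-}{r}$, and for every linear order
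on the $r$-subsets of $V$ there is a family $\cL$ of at most $DK^{-c}$ of them with
\[
P\bigl(y\in\Omega,\ \text{one of the first $m$ sets $A\subset y$ is not in }\cL\bigr)
\le8K^{-c}.
\]
\end{lemma}

\begin{proof}
Let $j_0:=\lfloor(k_--r)/3\rfloor$ and $K_0:=\binom{r+j_0}{r}$. We claim that for
some $c>0$,
\begin{equation}\label{eq:K0}
K_0^3\ge L^3K^{1+9c}.
\end{equation}
If $\kappa_0=0$, then $K_0\ge4^{-r}K=K^{1-o(1)}$, because $K\ge(k_+/r)^r$. Since
$L^3\le(3K)^{3/2}$, we can take $c=1/20$. If $\kappa_0>0$, put
$\Lambda(x):=(x+\kappa_0)\log(x+\kappa_0)-x\log x-\kappa_0\log\kappa_0$. By
Stirling's formula,
\[
\frac{\log K}{L}\to\Lambda(1-\kappa_0)>0,\qquad
\frac{\log K_0}{L}\to\Lambda\Bigl(\frac{1-\kappa_0}{3}\Bigr).
\]
As $\Lambda$ is strictly concave and $\Lambda(0)=0$, we have
$3\Lambda((1-\kappa_0)/3)>\Lambda(1-\kappa_0)$, and \eqref{eq:K0} follows. In
particular $m\le K_0\le\binom{k_-}{r}$.

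Let $\pi_A$ be the probability that $A$ is among the first $m$ of the $r$-subsets of
$A\cup z$, where $z$ is a uniform $j_0$-subset of $V\setminus A$. Double counting
gives $\frac1D\sum_A\pi_A\le m/K_0$. Therefore $\cL:=\{A:\pi_A\ge K^cm/K_0\}$ has at
most $DK^{-c}$ members.

The event defining $\pi_A$ is decreasing in $z$. For typical $k$, a uniform
$(k-r)$-subset of $V\setminus A$ can be coupled to contain three independent uniform
$j_0$-subsets. So for a uniform $k$-set $y\supset A$, the set $A$ is among the first
$m$ with probability at most $\pi_A^3$. The probability in the lemma is hence at most
\[
\frac KD\sum_{A\notin\cL}\pi_A^3\le\frac{K^{1+2c}m^3}{K_0^3}\le8K^{-c}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:neuron}]
Let $c$ and $m$ be as in Lemma~\ref{lem:leading}. If $\kappa_0=0$, then
$K=N^{o(1)}$, and we put $d:=0$. If $\kappa_0>0$, then $\log K$ is of order $L$. In
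that case choose a constant $\varepsilon_1\in(0,1)$ such that a typical set $y$ has
at most $K^{c/2}$ subsets of size at most $\varepsilon_1|y|$, and fix an integer $d$
with $(1-\varepsilon_1)^d<1/50$. In both cases set
\[
\delta':=2^{-d}\delta,\qquad R:=\lceil N^{1-2\delta}\rceil .
\]

\medskip\noindent\emph{Step 1: A normal form for the weights.}
For each $X$ choose $f(y)=\sum_{B\subset y,|B|\le r}J_B$ attaining $\cN_G(X)$. By
assumption,
\begin{equation}\label{eq:planted}
\PP_1(y\in G,\ f(y)>0)\to1,\qquad\text{and hence}\quad P(G)\to1 .
\end{equation}
Only the set $\{y\in\Omega:f(y)>0\}$ matters. Apply Cramer's rule to the system of
inequalities $f(y)\ge1$ on this set and $f(y)\le0$ on the rest of $\Omega$. It shows
that the $J_B$ can be taken to be integers of modulus at most $(2D)!$. Let
\[
\Gamma:=\{0\}\cup\{\pm(1+1/N)^j:0\le j\le ND^3\},\qquad\log|\Gamma|=O(L^2),
\]
and let $[x]$ be the largest element of $\Gamma$ not exceeding $x$. All numbers
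rounded below are zero or have modulus in $[1,e^{3D^2}]$. For these,
\begin{equation}\label{eq:round}
(1+1/N)x\le[x]\le x\quad(x\le0),\qquad \frac{x}{1+1/N}\le[x]\le x\quad(x\ge0).
\end{equation}

Let $z$ be a random subset of $V$, uniform given its size, such that $|z|+r$ has the
law of $|y|$ under $P(\,\cdot\mid\Omega)$. It is disjoint from a uniform $r$-set with
conditional probability $1-O(L^2/N)$. Hence, uniformly in functions $\Psi\ge0$,
\begin{equation}\label{eq:probe}
\EE\,\frac1D\sum_{A:\,A\cap z=\emptyset}\Psi(z\cup A,A)
=(1+o(1))\,\EE_0\Bigl[\mathbf 1_\Omega(y)\binom{|y|}{r}^{-1}\sum_{A\subset y}\Psi(y,A)\Bigr].
\end{equation}
Take i.i.d.\ copies $z_1,\dots,z_R$ of $z$, independent of $X$. Call $j$
\emph{relevant} for $A$ if $z_j\cap A=\emptyset$ and $z_j\cup A\in G$. Among the
relevant $j$ with $f(z_j\cup A)\le0$, let $j(A)$ be the first that maximizes
$f(z_j\cup A)$, and let $w_A\le0$ be this maximum. If there is no such $j$, put
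$j(A):=0$ and $w_A:=0$. Define
\[
G':=\{y\in G:j(A)\ne0\text{ for all }A\subset y\},\qquad
g(y):=f(y)-\sum_{A\subset y}w_A\quad(y\in G').
\]

Fix $X$ and $A$, and add one more copy $z_0$. By exchangeability, the index $0$ is
the unique maximizer with probability at most $1/(R+1)$. So \eqref{eq:probe} gives
\[
\PP_0\bigl(y\in G,\ f(y)\le0,\ \exists A\subset y:\ j(A)=0\text{ or }f(y)>w_A\bigr)
\le2K/R .
\]
If $y\in G'$ and $f(y)\le w_A$ for all $A\subset y$, then
$Kf(y)\le\sum_{A\subset y}w_A=f(y)-g(y)\le-g(y)$. Together with \eqref{eq:small}
this shows
\begin{equation}\label{eq:margin}
\PP_0(y\in G\setminus G')+\PP_0\bigl(y\in G',\ f(y)>-g(y)/K\bigr)\le3K/R .
\end{equation}

Put $\hat w_A:=[w_A]$ and $\hat g:=[g]$, and let $\cI_0$ consist of $(z_j)_{j\le R}$
and the functions $j(\cdot)$ and $\hat g$. We claim that
\begin{equation}\label{eq:I0}
I(X;\cI_0)\le H\bigl(j(\cdot),\hat g\mid z_1,\dots,z_R\bigr)\le DN^{-\delta+o(1)}.
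\end{equation}
The first inequality holds because the $z_j$ are independent of $X$. For the second,
condition on the $z_j$. Let $\tau$ be the vector of those $J_B$ for which $|B|<r$ or
$B$ meets some $z_j$. Its dimension is $O(Rk_+rD/N)\le DN^{-2\delta+o(1)}$. For
relevant $j$, the number $f(z_j\cup A)-J_A$ is a linear form in $\tau$.

Call $A$ exceptional if $f(z_j\cup A)>0$ for some relevant $j$. By \eqref{eq:small}
and \eqref{eq:probe}, the expected number of exceptional sets is at most
$3DN^{-\delta}$. The list of these sets with their values $j(A)$ therefore has
entropy $O(DN^{-\delta}L^2)$. All other values $j(A)$ are determined by the signs of
at most $DR^2$ linear forms in $\tau$. Once $j(\cdot)$ is known,
\[
g(y)=\sum_{B\subset y,\,|B|<r}J_B-\sum_{A\subset y}\bigl(f(z_{j(A)}\cup A)-J_A\bigr)
\]
is a linear form in $\tau$ for each $y\in G'$. So $\hat g$ is determined by the signs
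of at most $|\Omega||\Gamma|$ affine forms. By (a), these two sign vectors have
entropy at most $DN^{-2\delta+o(1)}$, which proves \eqref{eq:I0}.

\medskip\noindent\emph{Step 2: Pinning.}
Let $u_1,u_2,\dots$ be independent uniform $k_+$-subsets of $V$, independent of all
previous choices. Let $\cI_t$ consist of $\cI_0$, of $u_1,\dots,u_t$, and of all
$\hat w_A$ such that $A$ meets $u_1\cup\dots\cup u_t$. For $B\subset y'\subset V$ put
\[
\mathsf F(y',B):=\Bigl[\sum_{A:\,B\subset A\subset y'}\hat w_A\Bigr].
\]
Let $\eta(t)$ be the sum, over $0\le j\le k\le k_+$, of the average of
$H(\mathsf F(y',B)\mid\cI_t)$ over all pairs $B\subset y'$ with $|y'|=k$ and $|B|=j$.
Each of these averages is nonincreasing in $t$, and $0\le\eta(t)=O(L^4)$. We can
therefore fix $t<R$ with
\[
\eta(t)-\eta(t+1)=O(L^4/R).
\]
Write $\cI:=\cI_t$. It contains at most $Rk_+rD/(N-1)$ of the weights, so by
\eqref{eq:I0},
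\begin{equation}\label{eq:I}
I(X;\cI)\le DN^{-\delta+o(1)}=o(s).
\end{equation}

A subset $Z$ of $y\in\Omega$ divides the sets $A\subset y$ into \emph{groups}
$\{A\subset y:A\cap Z=B\}$, indexed by $B\subset Z$. Let $F_B$ be the sum of the
$\hat w_A$ over the group $B$. Then $[F_B]=\mathsf F(y_B,B)$ with
$y_B:=y\setminus(Z\setminus B)$. Let $\TC(y,Z)$ be the relative entropy of the
conditional law of $([F_B])_{B\subset Z}$ given $\cI$ with respect to the product of
its marginals.

List the sets $B$ by nondecreasing size. If $B'$ comes after $B$, then
$B'\not\subset B$, so every member of the group $B'$ meets $Z\setminus B$. The chain
rule gives, for fixed $y$ and $Z$,
\[
\EE\,\TC(y,Z)\le\sum_{B\subset Z}
I\Bigl(\mathsf F(y_B,B);\ (\hat w_A)_{A\cap(Z\setminus B)\ne\emptyset}\Bigm|\cI\Bigr).
\]
Average one term over all triples $(y,Z,B)$ of given sizes. Given $(y_B,B)$, the set
$Z\setminus B$ is a uniform subset of $V\setminus y_B$ of size
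$|y|-|y_B|\le k_+-|y_B|$. It can thus be realized as a random subset of
$u_{t+1}\setminus y_B$, and the average is at most $\eta(t)-\eta(t+1)$.

For $Z=y$ the nonempty groups are the single sets $A$, so at most $K$ terms are
nonzero. The number of pairs $B\subset Z\subset y$ with $|Z|\le d$ is $N^{o(1)}$. We
conclude that
\begin{equation}\label{eq:TC}
\begin{aligned}
\EE_0\bigl[\mathbf 1_\Omega(y)\TC(y,y)\bigr]&\le KN^{-1+2\delta+o(1)},\\
\EE_0\Bigl[\mathbf 1_\Omega(y)\sum_{Z\subset y,\,|Z|\le d}\TC(y,Z)\Bigr]
&\le N^{-1+2\delta+o(1)}.
\end{aligned}
\end{equation}
The first bound alone is too weak when $K$ is a power of $N$. This is the reason for
the groups.

\medskip\noindent\emph{Step 3: Splitting the field.}
Given $\cI$, let $q_A:(0,\infty)\to\mathbb R$ be a nondecreasing function that maps
the standard exponential law to the conditional law of $\hat w_A$. Independently for
all $A$, draw $v_A$ from the standard exponential law conditioned on
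$q_A(v_A)=\hat w_A$. Given $\cI$ alone, each $v_A$ is then standard exponential.

For $y\in\Omega$, let $\nu=\nu_{\cI,y}$ be the conditional law of
$(v_A)_{A\subset y}$ given $\cI$. Let $Q$ be the law under which these variables are
independent standard exponentials. Then $\KL(\nu\|Q)=\TC(y,y)$. Under $\PP_0$, the
measure $\nu$ is also the conditional law given $(\cI,y)$.

Put $\varepsilon:=K^{-c}$, and choose $v_-<v_+$ such that each of $(0,v_-)$ and
$(v_+,\infty)$ has exponential probability $\varepsilon$. Define
\[
\bar q_A(v):=q_A\bigl(\max\{v_-,\min\{v,v_+\}\}\bigr),\qquad
\Delta_A:=q_A(v_+)-q_A(v_-).
\]
Let $e_A$ and $\Sigma_A^2$ be the mean and variance of $\bar q_A(v_A)$ given $\cI$.
Both extreme values of this variable have probability at least $\varepsilon$, so
$\Sigma_A^2\ge\varepsilon\Delta_A^2/2$. Order the sets $A$ by decreasing $\Delta_A$,
breaking ties in a fixed way, and let $\cL=\cL(\cI)$ be given by
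Lemma~\ref{lem:leading}.

For $y\in\Omega$, let $\Delta$ be the value of $\Delta_A$ at the $m$-th set
$A\subset y$. Put $\omega_A:=\Delta/\Delta_A$ if $\Delta_A>\Delta$, and
$\omega_A:=1$ otherwise. We split $q_A=\varphi_A+\chi_A$ with
\[
\varphi_A:=\omega_A(\bar q_A-e_A),\qquad\chi_A:=q_A-\varphi_A .
\]
Both functions are nondecreasing. If $A$ is not among the first $m$ subsets of $y$,
then $\chi_A$ is constant on $[v_-,v_+]$. Write
\[
S:=\sum_{A\subset y}\varphi_A(v_A),\qquad S':=\sum_{A\subset y}\chi_A(v_A),\qquad
F:=S+S'=\sum_{A\subset y}q_A(v_A),
\]
and let $S_B$, $S_B'$, $F_B$ be the corresponding sums over a group. Under $Q$, the
sum $S$ is centered with variance
$\Sigma^2:=\sum_{A\subset y}\omega_A^2\Sigma_A^2$. Each of the first $m$ sets
contributes at least $\varepsilon\Delta^2/2$ to it. Hence
\begin{equation}\label{eq:lindeberg}
|\varphi_A|\le\Delta,\qquad\Sigma^2\ge\tfrac12LK^c\Delta^2 .
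\end{equation}

Next we choose $Z\subset y$ with $|Z|\le d$, as a function of $(\cI,y)$. If
$\Sigma>0$, let $\rho_B$ be the $Q$-variance of $S_B$ divided by $\Sigma^2$, so that
$\sum_B\rho_B=1$. If $\kappa_0=0$ or $\Sigma=0$, take $Z:=\emptyset$. Otherwise we
claim that $Z$ can be chosen with
\begin{equation}\label{eq:share}
\rho_B\le1/5\qquad\text{for all }B\subset Z.
\end{equation}
Draw $A$ and $A'$ independently with probabilities $\omega_A^2\Sigma_A^2/\Sigma^2$,
which are at most $K^{-c}$ by \eqref{eq:lindeberg}. Their symmetric difference has
size at most $\varepsilon_1|y|$ with probability at most $K^{-c/2}$. Let $Z$ consist
of $d$ independent uniform elements of $y$. The mean of $\sum_B\rho_B^2$ is the
probability that $A\cap Z=A'\cap Z$, which is at most
$K^{-c/2}+(1-\varepsilon_1)^d<1/25$. This proves \eqref{eq:share}.

Call $(\cI,y)$ \emph{good} if $y\in G'$ and the following conditions hold, where
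$\hat g=\hat g(y)$.
\begin{itemize}
\item[(G1)] $\nu(\hat g+F>0)\le N^{-1+3\delta}$ and
$\nu(\hat g+F>-\hat g/K)\le KN^{-1+3\delta}$.
\item[(G2)] $\TC(y,y)\le KN^{-1+3\delta}$ and $\TC(y,Z)\le N^{-1+3\delta}$.
\item[(G3)] The first $m$ sets $A\subset y$ belong to $\cL$.
\end{itemize}
On $G'$ we have $\hat g+F\le f(y)$ and $\hat g\le g(y)$. By Markov's inequality,
\eqref{eq:small}, \eqref{eq:planted}, \eqref{eq:margin}, \eqref{eq:TC} and
Lemma~\ref{lem:leading}, the pair is good with $\PP_0$-probability tending to one.
By \eqref{eq:I} and Lemma~\ref{lem:transfer}, the same holds under $\PP_1$. Note that
$KN^{-1+3\delta}\le N^{-0.27}$.

\medskip\noindent\emph{Step 4: The sums $S'$ and $S_B'$ are not unusually large.}
We regard $F,S,S'$ and their group versions as functions of $(v_A)_{A\subset y}$,
and mark their realized values by a star. We show that with $\PP_1$-probability
tending to one,
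\begin{equation}\label{eq:pvalue}
Q(S'\ge S'^*)>N^{-\delta'}\qquad\text{and}\qquad
Q(S'_B\ge S_B'^*)>N^{-\delta'}\quad\text{for all }B\subset Z.
\end{equation}

Let $\hat v_A:=\lceil Kv_A\rceil/K$. Set $Y_A:=\hat v_A$ if $A\in\cL$ or
$\hat v_A\notin[v_-,v_+]$, and $Y_A:=0$ otherwise. Given $\cI$, the variable
$K\hat v_A$ is geometric with entropy $O(\log K)$. The event
$\hat v_A\notin[v_-,v_+]$ has probability at most $3\varepsilon$, and conditionally
on it the entropy is again $O(\log K)$. Since $|\cL|\le\varepsilon D$, the family
$Y=(Y_A)_A$ satisfies $H(Y\mid\cI)=O(\varepsilon D\log K)=o(D)$. Therefore
\begin{equation}\label{eq:IY}
I\bigl(X;(\cI,Y)\bigr)/s=o(L).
\end{equation}

Let $\widetilde S$ be one of the at most $2^d+1$ sums $S'$, $S'_B$, and let
$\Pi(x):=Q(\widetilde S\ge x)$. Let $E$ be the event that $(\cI,y)$ is good and
$\Pi(\widetilde S(\hat v))\le N^{-\delta'}$ for one of these sums. By (G3), the event
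$E$ is determined by $(\cI,Y,y)$.

We have $Q(\Pi(\widetilde S(v))\le u)\le u$ for all $u$. Moreover
$\hat v_A\le v_A+1/K$, and under $Q$ the law of $(v_A+1/K)_{A\subset y}$ has density
at most $e$ with respect to $Q$. By monotonicity,
$Q(\Pi(\widetilde S(\hat v))\le N^{-\delta'})\le eN^{-\delta'}$. Now (b) and (G2)
give $\PP_0(E)\le N^{-\delta'/2}$. By \eqref{eq:IY} and the second inequality of
Lemma~\ref{lem:transfer}, $\PP_1(E)\to0$. As $v_A\le\hat v_A$, this proves
\eqref{eq:pvalue}.

\medskip\noindent\emph{Step 5: The sum $S$ is large.}
Fix a realization in which $(\cI,y)$ is good, $f(y)>0$, and \eqref{eq:pvalue} holds.
Such realizations have $\PP_1$-probability tending to one. We show that
\begin{equation}\label{eq:large}
\Sigma>0\qquad\text{and}\qquad S^*\ge\Sigma\sqrt{2(1-9\delta)L}.
\end{equation}
Since $f(y)\ge1$ and $w_A\le0$, we have $\hat g\ge1$ and
$-g(y)<\sum_{A\subset y}w_A\le0$. By \eqref{eq:round},
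$F^*\ge-(1+1/N)^2\hat g$, and so
\begin{equation}\label{eq:Fstar}
\hat g+F^*\ge\hat g+(1+1/N)F^*\ge-4\hat g/N .
\end{equation}

We first check that this rounding error is harmless. By Chebyshev's inequality, (c)
and \eqref{eq:pvalue},
\[
Q(F\ge F^*-S^*-2\Sigma)\ge Q(S\ge-2\Sigma,\ S'\ge S'^*)\ge\tfrac34N^{-\delta'}.
\]
By (b) and (G2), the $\nu$-probability of the event on the left exceeds
$KN^{-1+3\delta}$. The second part of (G1) therefore forces
$\hat g+F^*-S^*-2\Sigma\le-\hat g/K$. With \eqref{eq:Fstar} we obtain
\begin{equation}\label{eq:harmless}
S^*+2\Sigma\ge\frac{\hat g}{2K},\qquad\text{hence}\qquad
\frac{\hat g}{N}\le\frac{2K}{N}(S^*+2\Sigma).
\end{equation}
If $\Sigma=0$, then $S^*=0$ by \eqref{eq:lindeberg}, contradicting $\hat g\ge1$.
Thus $\Sigma>0$.

Let $\lambda:=1-5\delta$. For every group,
\[
Q\bigl(S_B\ge(\rho_B-\delta')\Sigma\sqrt{2\lambda L}\bigr)\ge N^{-\lambda\rho_B-o(1)}.
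\]
For $\rho_B<\delta'/2$ this follows from Chebyshev's inequality. For
$\rho_B\ge\delta'/2$ it follows from (d) with $x=\sqrt{2\lambda\rho_BL}$, since
$\Delta\sqrt L/\Sigma\to0$ by \eqref{eq:lindeberg}. Put
\[
\theta_B:=S_B'^*+(\rho_B-\delta')\Sigma\sqrt{2\lambda L}.
\]
By (c) and \eqref{eq:pvalue},
\[
Q(F_B\ge\theta_B)\ge N^{-\lambda\rho_B-\delta'-o(1)}.
\]
The right-hand side exceeds $KN^{-1+3\delta}$ by a positive power of $N$. Indeed, for
$\kappa_0=0$ it equals $N^{-1+4\delta-o(1)}$, while $K=N^{o(1)}$. For $\kappa_0>0$ it
is at least $N^{-0.21-o(1)}$ by \eqref{eq:share}. So (b) and the first part of (G2)
give the same lower bound for $\nu(F_B\ge\theta_B)$.

By \eqref{eq:round}, $F_B\ge\theta_B$ implies $[F_B]\ge(1+1/N)\theta_B$. The product
over $B$ of the $\nu$-probabilities of the latter events is at least
$N^{-\lambda-\delta-o(1)}=N^{-1+4\delta-o(1)}$. Applying (b) once more, now with the
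second part of (G2), we find
\[
\nu\Bigl(F\ge(1+1/N)\sum_B\theta_B\Bigr)
\ge\nu\bigl([F_B]\ge(1+1/N)\theta_B\text{ for all }B\bigr)>N^{-1+3\delta}.
\]
The first part of (G1) forces $\hat g+(1+1/N)\sum_B\theta_B\le0$. Since
\[
\sum_B\theta_B\ge F^*-S^*+(1-\delta)\Sigma\sqrt{2\lambda L},
\]
inequality \eqref{eq:Fstar} yields
$S^*\ge(1-\delta)\Sigma\sqrt{2\lambda L}-4\hat g/N$. By \eqref{eq:harmless} and
$K/N\to0$, it follows that $S^*\ge(1-2\delta)\Sigma\sqrt{2\lambda L}$. As
$(1-2\delta)^2(1-5\delta)\ge1-9\delta$, this proves \eqref{eq:large}.

\medskip\noindent\emph{Step 6: A noisy observation of the weights.}
Let $\psi_A:=(\bar q_A(v_A)-e_A)/\Sigma_A$, with $\psi_A:=0$ if $\Sigma_A=0$. These
variables do not depend on $y$, and $\EE\psi_A^2\le1$. Fix a constant $C>1$, and put
\[
\vartheta:=\frac{C}{\sqrt{2(1-9\delta)L}},\qquad Y'_A:=\vartheta\psi_A+\zeta_A,
\]
where the $\zeta_A$ are standard normal and independent of each other and of
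everything else. Comparing the conditional law of $Y'=(Y'_A)_A$ with that of
$(\zeta_A)_A$ gives $I(X;Y'\mid\cI)\le D\vartheta^2/2$. With \eqref{eq:I},
\begin{equation}\label{eq:channel}
\frac{I(X;(\cI,Y'))}{s}\le\frac{C^2}{4\alpha(1-9\delta)}+o(1).
\end{equation}
For a good pair with $\Sigma>0$, consider
\[
\sum_{A\subset y}\frac{\omega_A\Sigma_A}{\Sigma}\,Y'_A
=\vartheta\frac{S^*}{\Sigma}+\zeta .
\]
This is a function of $(\cI,Y',y)$. Under both $\PP_0$ and $\PP_1$, the variable
$\zeta$ is standard normal given $(\cI,v,y)$. Let $E'$ be the event that the pair is
good, $\Sigma>0$, and this sum is at least $C-\sqrt C$. By \eqref{eq:large},
\[
\liminf\PP_1(E')\ge\PP(\zeta\ge-\sqrt C).
\]
On the other hand, (b), (G2) and Chebyshev's inequality give
$\nu(|S|>\Sigma L^{1/4})=o(1)$ uniformly over good pairs. Since
$\vartheta L^{1/4}\to0$,
\[
\limsup\PP_0(E')\le\PP(\zeta\ge C-\sqrt C)\le e^{-(C-\sqrt C)^2/2}.
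\]
Lemma~\ref{lem:transfer} and \eqref{eq:channel} now imply
\[
\PP(\zeta\ge-\sqrt C)\,\frac{(C-\sqrt C)^2}{2}\le\frac{C^2}{4\alpha(1-9\delta)}+\log2 .
\]
Dividing by $C^2$ and letting $C\to\infty$ gives $2\alpha(1-9\delta)\le1$.
\end{proof}

We close with the two corollaries.

\begin{proof}[Proof of Corollaries~\ref{cor:fixed} and~\ref{cor:growing}]
Corollary~\ref{cor:fixed} is immediate from Theorems~\ref{thm:lower}
and~\ref{thm:upper}. In Corollary~\ref{cor:growing} we have
$M=\lfloor\alpha^{n-1}(N/L)^n\rfloor$ with $n=\kappa L$. By Stirling's formula,
\[
\frac{M}{a_N}\asymp\Bigl(\frac{\alpha\kappa}{e}\Bigr)^nL^{3/2}.
\]
This tends to zero if $\alpha<e/\kappa$ and to infinity if $\alpha\ge e/\kappa$.
Theorem~\ref{thm:lower} applies in the first case and Theorem~\ref{thm:upper} in the
second.
\end{proof}

\end{document}
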